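# Linear-Time Rearrangement of Many Objects from Two-Object Controllability under Reversible Incompressible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that manipulates many objects has no more actuators than one that manipulates two, and each action may disturb every object. We ask what solvability with a few objects implies about the time needed for many. Our objects are points on a closed manifold of dimension at least two. Each action moves all of them by the same smooth map, which the agent can undo. We prove that if these maps preserve volume and any two objects can be brought to any two goals, then any $N$ objects can be brought exactly to any $N$ goals in $O(N+\log(1/\delta))$ steps, where the starts and the goals are each $\delta$-separated. This order is optimal.

We also construct a policy that sees one object and its goal at a time, does not depend on $N$, and rearranges $\varepsilon$-separated objects to accuracy $\varepsilon$ in $O(N\log(1/\varepsilon))$ steps with high probability. This second result holds without volume preservation if three objects can be controlled, except for Möbius dynamics on a sphere.

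## 1 Introduction

Object manipulation is difficult for Reinforcement Learning (RL) because the state space grows exponentially with the number of objects while the action space stays fixed. Entity-centric methods respond by training with few objects and deploying with many, an ability known as *compositional generalization*.

Haramati et al. (2024) demonstrate this ability for agents trained with three cubes and support it with a theorem. Suppose that the optimal Q-function has a self-attention form for every number of objects, and that an approximation has accurate values and attention weights for up to $M$ objects. Then its error grows at most linearly up to $2M-1$ objects. The first hypothesis already concerns all the large tasks. It leaves open what can be deduced from the small task alone.

The difficulty is interference. An action is not addressed to one object, so progress on one goal can undo progress on the others. Even when the $N$-object task is solvable, its shortest solution might be exponentially long.

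Our main contribution is to determine this length for all smooth, reversible, incompressible shared dynamics on a closed manifold. If the two-object task is solvable, then $N$ objects can be placed exactly in $O(N+\log(1/\delta))$ steps, and this order is necessary (Theorem 3). Interference therefore costs only a constant factor. We assume nothing about the value function, and no action is assumed to be localized.

We then turn to policies. We define a two-object task in which one object must be moved while a *hidden* second object ends up nearly undisturbed. Any accurate solution of this task transfers to many objects (Proposition 5). We prove that solutions exist whose horizon is logarithmic in the accuracy, which is again optimal (Theorem 7).

## 2 Related Work

**Generalization in the Number of Entities:** Zhou et al. (2022), Haramati et al. (2024) and Mattes et al. (2026) study transfer to more objects in manipulation. SMORL (Zadaianchuk et al., 2021) pursues one goal at a time, as our second result does. Levin et al. (2025), Izzo et al. (2025) and Yang et al. (2026) study how the behavior of a network on small inputs constrains it on large ones. Our guarantees concern task completion, and their hypotheses concern the dynamics.

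**Ensemble Control:** Steering $N$ points with one control is possible for generic or specially chosen vector fields (Agrachev & Sarychev, 2019; Cuchiero et al., 2019). It is also possible under affine invariance (Cheng et al., 2023) or density of a Lie algebra (Agrachev & Kazandjian, 2026). These results give no horizon linear in $N$. Constructions with $O(N)$ switches are known for ReLU neural ODEs (Ruiz-Balet & Zuazua, 2021; Álvarez-López et al., 2024). They use the ability to freeze a half-space, with controls whose size depends on the data. Our steps are bounded and the dynamics are not ours to choose. We claim no novelty for qualitative controllability, which we obtain from classical structure theory in Lemma 8. The contribution is the horizon bounds.

**Sources of the Techniques:** Expansion and two-point mixing of random maps follow Furstenberg (1963), Baxendale & Stroock (1988) and Dolgopyat et al. (2004). Reaching a target by amplifying small perturbations goes back to Shinbrot et al. (1990). Our tilted random walks are the optimal policies of linearly solvable MDPs (Todorov, 2006). Aldous & Shkolnikov (2013) study level crossings by competing probability martingales. Determinant potentials are standard in linear bandits (Abbasi-Yadkori et al., 2011), and conjugating an element of small support is standard for permutation groups (Babai et al., 2004).

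## 3 Background

**Shared Dynamics:** The state space of one object is a closed connected Riemannian manifold $X$ of dimension $d\ge2$ and diameter at most $1$. Examples are a periodic table and the planar poses on it. The action set $A\subset\mathbb R^m$ is bounded, open and convex, and contains $0$. We are given diffeomorphisms $F_a$ of $X$, jointly smooth in the point and in $a$ near $\bar A$, with $F_0=\mathrm{id}$.

A *step* applies $F_a$ or $F_a^{-1}$ to every object. A *word* is a sequence of steps, and $G$ is the group of diffeomorphisms given by words. A tuple is *$\delta$-separated* if its points have pairwise distances at least $\delta$.

**Definition 1.** The dynamics are *$N$-controllable* if any $N$-tuple of distinct points can be carried to any other by a word.

**Arm State:** The model also covers an end effector in a bounded convex workspace whose moves act smoothly on the objects and are undone by the opposite moves. Take as steps the excursions that travel from a home position to a chosen point, make one move, and return. Each uses boundedly many moves, and every closed trajectory from home is a product of excursions.

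Constants $c,C>0$ depend only on $X$ and $F$ unless stated otherwise, and may change from line to line.

## 4 Method

We state the results here and prove them in Appendix A.

### 4.1 Rearrangement in Linear Time

**Assumption 2.** The dynamics are 2-controllable and preserve a smooth positive volume density.

**Theorem 3.** *Let Assumption 2 hold, $N\ge2$ and $0<\delta\le1/2$. Any $\delta$-separated $N$-tuple can be carried exactly to any other in at most*
$$C\big(N+\log(1/\delta)\big)$$
*steps, with the objects at least $\delta^C$ apart after every step. If $\delta\le cN^{-1/d}$, some such pair of tuples requires at least $c(N+\log(1/\delta))$ steps.*

Because the objects stay apart, the plan remains valid if the dynamics are changed arbitrarily whenever two objects are closer than $\delta^C$.

The proof first reduces the task to a local one. A random word of logarithmic length carries some point near each start to a point near its goal. It therefore suffices to move all objects independently within balls of radius $N^{-C}$.

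To do this we apply a word, push slightly, and undo the word. The push is amplified differently at different objects. We sample the word from an entropy-regularized policy that rewards amplification at one chosen object. After $O(\log N)$ steps that object dominates all others, which yields a bound of order $N\log N$.

To remove the logarithm, we choose the object at random and follow an observer's posterior on which one was chosen. The leader of this posterior changes order $\log N$ times before it settles. Each leader supplies a new direction of control, so one word of length $O(\log N)$ supplies order $\log N$ directions.

### 4.2 Compositional Generalization

The plan in Theorem 3 uses the whole scene. The next notion involves only two objects, one of them unobserved.

**Definition 4.** An *$\eta$-selective skill* maps a start $x$ and a goal $y$ to a random word $g$ with $gx=y$, such that
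$$\mathbb P\big(\operatorname{dist}(gz,z)>\eta\big)\le\eta\qquad\text{whenever }\operatorname{dist}(z,\{x,y\})\ge\eta.$$
Its *horizon* is the largest length of $g$.

**Proposition 5.** *Suppose that the sets $\{x_i,y_i\}$, $1\le i\le N$, are at pairwise distances at least $2N\eta$. Apply an $\eta$-selective skill once to each object, from its current position, in any fixed order. With probability at least $1-N^2\eta$, every object ends within $N\eta$ of its goal.*

The substantial question is whether short selective skills exist. Here incompressibility can be exchanged for one more object.

**Assumption 6.** The dynamics are 3-controllable, and $G$ is not smoothly conjugate to a group of Möbius transformations of a sphere.

**Theorem 7.** *Let Assumption 2 or Assumption 6 hold.*

1. *For every $0<\eta\le1/2$ there is an $\eta$-selective skill of horizon at most $C\log(1/\eta)$. This order is optimal as $\eta\to0$.*
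2. *For every $0<\varepsilon\le1/2$ there is a randomized policy, observing one object and its goal at a time, with the following property. For every $N$, every $\varepsilon$-separated start and all goals, it brings every object within $\varepsilon$ of its goal in at most $CN\log(1/\varepsilon)$ steps, with probability at least $1-\varepsilon$.*

## 5 Conclusion and Future Work

For reversible incompressible shared dynamics on a closed manifold, controllability of two objects implies the optimal horizon for any number of objects. At a logarithmic cost, approximate rearrangement is possible with a policy whose defining property can be tested on two objects.

**Limitations:** These are existence results for fully specified dynamics. They do not address perception or show that a particular network or training algorithm finds the policy. The constants are not explicit. The model excludes walls, irreversible pushes and long-range forces between objects.

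**Future work:** We do not know whether the linear bound of Theorem 3 holds under Assumption 6. Extensions to tables with boundary and to sustained contact also remain open.

## A Compositional Generalization Theory

We give examples in A.1, collect classical results in A.2, and prove Theorem 3 in A.3. We prove Proposition 5 and the incompressible case of Theorem 7 in A.4, and relax incompressibility in A.5.

### A.1 Examples

**A generalizing example.** On the two-torus, let a step be a horizontal shear by $a_1+a_2\sin x_2+a_3\cos x_2$ followed by a vertical shear of the same form. If two objects have different second coordinates, horizontal shears set their first coordinates freely, and vice versa. Hence Assumption 2 holds.

**Non-generalizing examples.** Projective transformations of $\mathbb{RP}^2$ are 2-controllable but preserve collinearity. Möbius transformations of a sphere are 3-controllable but preserve cross-ratios. So neither incompressibility in Assumption 2 nor the exception in Assumption 6 can be dropped.

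Some restriction on interactions is also necessary. If each object subtracts a fraction $1/M$ of every other object's velocity, controllability of up to $M$ objects is unaffected, while $M+1$ objects cannot move.

### A.2 Classical Results

A word of length $t$ and its inverse have derivatives of order at most three bounded by $e^{Ct}$. A *family* $\Phi(s)$ is a word of fixed length whose actions depend smoothly on $s$ near $0\in\mathbb R^n$, with $\Phi(0)=\mathrm{id}$.

Let $\mathcal L$ be the set of velocities $\Phi'(0)$ of one-parameter families. Products and conjugation show that $\mathcal L$ is a $G$-invariant vector space. It contains $\Phi'(s)\circ\Phi(s)^{-1}$ for all $s$. Differentiating $\Phi(s)^*f$ shows that the bracket of two elements of $\mathcal L$ agrees with an element of $\mathcal L$ to any finite order on any finite set.

**(R1) Orbit theorem** (Sussmann, 1973; Stefan, 1974). Let $G$ act on tuples of points, jets or tangent subspaces. Each orbit is an immersed submanifold whose tangent spaces are the values of $\mathcal L$, and the flows of $\mathcal L$ preserve it. Orbits are locally parametrized by families. In particular, the points of a compact subset of an orbit are joined by words of bounded length, which can be chosen measurably.

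**(R2) Tits' classification** (Kramer, 2003, Theorem A, Proposition 3.2, Corollary 3.4). A connected Lie group acting effectively and 2-transitively on $X$ is simple, with a proper parabolic stabilizer. In particular it preserves no volume. If it is 3-transitive, it is the Möbius group of a sphere.

**(R3) Cartan's classification** (over $\mathbb R$: Morimoto & Tanaka, 1970; Shnider, 1970). Let $L$ be a closed, transitive, infinite-dimensional Lie algebra of formal vector fields on $\mathbb R^d$ whose isotropy subalgebra is maximal. Then $L$ has a smallest nonzero closed ideal $L'$. In suitable coordinates over $\mathbb K=\mathbb R$ or $\mathbb C$, this ideal consists of all fields, all contact fields, all divergence-free fields in at least two variables, or all Hamiltonian fields.

**(R4) Positive operators** (Birkhoff, 1957). An integral operator on the continuous functions of a closed manifold, with kernel between two positive constants, has a positive continuous eigenfunction.

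**(R5) Harris' theorem** (Hairer & Mattingly, 2011). Suppose a Markov kernel $H$ satisfies $HW\le W/2+K$ with $W\ge1$, and its transition laws from $\{W\le8K\}$ dominate a common nonzero measure. Then it has a unique invariant probability. Its $t$-step law from $z$ is within $Ce^{-ct}W(z)$ of that probability in total variation.

### A.3 Main Theorem Proof

#### A.3.1 Lemmas

We begin with the qualitative structure of $G$. A *contraction* is a linear map of spectral radius less than one.

**Lemma 8.** *Under Assumption 2 or 6 there are connected groups $S_x\subset GL(T_xX)$, carried to one another by $G$, with the following properties.*

*(a) Either $S_x$ contains a contraction, or it is a special linear or symplectic group over $\mathbb K$, and so is transitive on nonzero vectors and on nonzero covectors. Under Assumption 2 the latter holds.*

*(b) Let $Y$ be finite, $x\notin Y$ and $r\ge1$. The fields of $\mathcal L$ with zero $r$-jet on $Y$ take every value at $x$. Those that also vanish at $x$ realize every element of the Lie algebra of $S_x$ as a linear part.*

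*(c) The words with identity $r$-jet on $Y$ are transitive on tuples of distinct points of $X\setminus Y$ of any given length. Those that fix $x$ realize every element of $S_x$ as a derivative.*

*Proof.* Suppose first that $\dim\mathcal L<\infty$. Then $\mathcal L$ is a Lie algebra of complete fields, and it integrates to a connected Lie group. This group contains $G$, because $s\mapsto F_{sa}$ has velocities in $\mathcal L$. Under Assumption 2 it preserves volume. Either assumption now contradicts (R2), so $\dim\mathcal L=\infty$.

Let $L$ be the closure of the Taylor series of $\mathcal L$ at $x$, and let $L^0$ be its isotropy subalgebra. If $\dim L<\infty$, then for some $r$ the $(r+1)$-jet of each $f\in\mathcal L$ is a smooth linear function of its $r$-jet. This holds at all points by transitivity. The $r$-jet then solves a linear ODE along every path, which forces $\dim\mathcal L<\infty$. Thus $\dim L=\infty$.

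Next we show that $L^0$ is maximal. An intermediate subalgebra has the form $\{\xi\in L:\xi(x)\in V\}$ with $0\ne V\subsetneq T_xX$, and the linear parts of $L^0$ preserve $V$. By (R1), the orbit of $V$ is locally the graph of a distribution $D$ preserved by $\mathcal L$.

Take sections $v,v'$ of $D$, and fields $f,f'\in\mathcal L$ with the same values at $x$. Expanding $[f-v,f'-v'](x)=0$ gives
$$[v,v'](x)\equiv-[f,f'](x)\equiv0\pmod V.$$
The flows of $\mathcal L$ spread this identity to a neighborhood of $x$. Hence $D=\ker d\psi$ for a local submersion $\psi$. For every $f\in\mathcal L$, the function $d\psi(f)$ is constant on local leaves. So $\mathcal L$ does not span the tangent space of $X^2$ at two points of one leaf, which contradicts 2-controllability.

Now (R3) applies. Let $S_x$ be generated by the linear parts of $L'\cap L^0$. In the first two types it contains a weighted dilation. In the last two it is special linear or symplectic.

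Let $I(Y)\subset L$ consist of the series that, for every $r$, are matched to order $r$ by a field of $\mathcal L$ with zero $r$-jet on $Y$. This is a closed ideal, and $[I(Y),I(Y')]\subset I(Y\cup Y')$.

Fix $y\ne x$. For each $r$, some nonzero $f\in\mathcal L$ has zero $r$-jet at $y$. By 2-controllability we may arrange that $f(x)\ne0$. The $r$-jets at $x$ of fields with zero $r$-jet at $y$ form an inverse system of finite-dimensional spaces. Its images stabilize at each order, so its limit $I(\{y\})$ has nonzero image in $T_xX$. Therefore $I(\{y\})\supset L'$. Since $L'$ is not abelian, induction gives $I(Y)\supset L'$, which proves (b).

Part (c) follows from (b) and (R1), because the spaces of distinct tuples in $X\setminus Y$ are connected. Finally, a volume-preserving word cannot have a contraction as its derivative at a fixed point. ∎

**Lemma 9.** *Let $H$ be a nonnegative kernel with $H1\le1$ and $HW\le W/2+K$, where $W\ge1$. Suppose $H1\le1-\theta$ on $\{W\le4K\}$, with $\theta>0$. Then $H^t1\le Ce^{-ct}W$, with constants depending on $K$ and $\theta$.*

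*Proof.* Put $\lambda=\theta/(2K)$ and $V=1+\lambda W$. On $\{W\le4K\}$ we have $HV\le1-\theta/2+\lambda W/2$. Elsewhere $HV\le1+3\lambda W/4$ and $\lambda W\ge2\theta$. In both cases $HV\le(1-c)V$. ∎

From here through A.4, Assumption 2 holds. Choose the metric so that its normalized volume, $\operatorname{vol}$, is invariant. A word acts on vectors by $gv=Dg\,v$ and on covectors by $gu=u\circ Dg^{-1}$. Functions on the unit tangent and cotangent bundles are extended to be homogeneous of degree zero. By Lemma 8, $G$ is transitive on both bundles.

Fix points $q\ne q'$. Choose a family $\Phi(s)$ whose partial velocities span all tangent spaces of the two unit bundles, and also the tangent space of $X^2$ at $(q,q')$. Let $s$ be uniform in a small cube about $0$. By the submersion theorem and compactness, the image of any unit vector or covector has a bounded density, which is bounded below on a ball of fixed radius about the starting point.

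Let $\gamma$ be a uniformly random step followed by $n_0$ independent copies of $\Phi(s)$. For large $n_0$, its transition densities on both unit bundles lie between two positive constants. Write $g_t=\gamma_t\cdots\gamma_1$ for a product of independent copies. The identity and all steps lie in the support of $\gamma$, so each word lies in the support of $g_t$ for all large $t$.

**Lemma 10.** *For every unit vector or covector $v$, $\mathbb E|g_tv|^{-1}\le Ce^{-ct}$.*

*Proof.* The Jacobian of $g$ on the unit bundle is $|gv|^{-d}$. Hence $U_g\psi(v)=|gv|^{-d/2}\psi(gv)$ is unitary on $L^2$. By (R4), $\mathbb EU_\gamma$ has a positive continuous eigenfunction $\psi$, with eigenvalue $\mu\le1$.

If $\mu=1$, strict convexity gives $U_\gamma\psi=\psi$ almost surely, and hence $U_g\psi=\psi$ for all $g\in G$. Then $|gv|$ is bounded on $G$, contrary to Lemma 8. Thus $\mu<1$ and $\mathbb E|g_tv|^{-d/2}\le C\mu^t$. Jensen's inequality finishes the proof. ∎

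For $0\le b\le1$, let $\varphi$ be the eigenfunction of $\psi\mapsto\mathbb E[|\gamma u|^b\psi(\gamma u)]$ on unit covectors, with eigenvalue $e^\Lambda$. Define
$$Z_t(u)=e^{-t\Lambda}|g_tu|^b\,\frac{\varphi(g_tu)}{\varphi(u)}.$$
This is a positive martingale of mean one. Let $\mathbb P_u$ be the law with density $Z_t(u)$ on the first $t$ increments. Given those increments, the future has the corresponding law for the direction of $g_tu$.

The kernel bounds give $\max\varphi/\min\varphi\le C$, and clearly $|\Lambda|\le Cb$. Hence
$$C^{-1}e^{-Cbt}\le Z_t(u)\le Ce^{Cbt},\tag{1}$$
with $C$ independent of $b$. Lemma 10 and Jensen's inequality give $\Lambda>0$ when $b>0$.

For unit covectors $u,w$ at distinct points $x,y$, put $W=1/\operatorname{dist}(x,y)$ and
$$H\psi(u,w)=\mathbb E\Big[\sqrt{Z_1(u)Z_1(w)}\;\psi(\gamma u,\gamma w)\Big].$$
By Cauchy–Schwarz, $H1\le1$. The next lemma says that the actions quickly reveal which object is being tracked.

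**Lemma 11.** *There are $b_0,c_0>0$ such that $H^tW\le C(1+e^{-c_0t}W)$ for all $b\in[0,b_0]$. For $0<b\le b_0$,*
$$\mathbb E_u\sqrt{Z_t(w)/Z_t(u)}=H^t1\le C_be^{-c_bt}(1+e^{-c_0t}W).\tag{2}$$

*Proof.* By Lemma 10 and (1), choose $n_1$ large and then $b_0$ small, so that linearization gives $H^{n_1}W\le W/2$ near the diagonal. Away from the diagonal, $H^{n_1}W$ is bounded. Iteration gives the first claim. It also gives $H^nW\le W/2+K$ for all positive multiples $n$ of $n_1$, with a single $K$.

Let $b>0$. If $H^t1(u,w)=1$ for all $t$, then $Z_t(u)=Z_t(w)$ almost surely, so $|gu|/|gw|$ is bounded on $G$. This contradicts Lemma 8(c).

The functions $H^t1$ are continuous and decrease in $t$. Therefore $H^n1\le1-\theta$ on the compact set $\{W\le4K\}$, for some $\theta>0$ and some multiple $n$ of $n_1$. Lemma 9 gives $H^t1\le C_be^{-c_bt}W$. Apply this bound to the second half of the time interval and the first claim to the first half. After decreasing $c_0$ by an absolute factor, this is (2). ∎

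We now fix $b>0$ so small that, by (1),
$$Z_t(w)/Z_t(u)\le CN^{1/4}\qquad\text{for all }u,w,N\text{ and }t\le(3/c_0)\log N.\tag{3}$$

**Lemma 12.** *(a) A word of length $O(\log(2/\delta))$ carries any $\delta$-separated $N$-tuple to a $cN^{-2}$-separated tuple. Call such a tuple spread.*

*(b) For balls $B,B'$ of radius $r\le1$, $\mathbb P(g_tB\cap B'=\varnothing)\le Cr^{-2d-1}e^{-ct}$.*

*Proof.* Use Lemma 11 with tilt zero. After $C\log(2/\delta)$ increments, the expected sum of $W$ over all pairs is at most $CN^2$. This proves (a).

Consider the chain on pairs of distinct points. From any compact set, it reaches a small neighborhood of $(q,q')$ at a common time with probability bounded below. One more increment gives a density bounded below near $(q,q')$. So (R5) applies to a power of this chain, whose invariant law is $\operatorname{vol}^2$.

Let $Y=\operatorname{vol}(B\cap g_t^{-1}B')/\operatorname{vol}(B)$. The average of $W$ on $B\times B$ is $O(1/r)$, so $\mathbb E(Y-\operatorname{vol}B')^2\le Ce^{-ct}/r$. Chebyshev's inequality proves (b). ∎

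In the next three lemmas, $N$ is large and $(x_i)$ is spread. Put $E=\bigoplus_iT_{x_i}X$, identified with its dual by the metric. Fix a finite subset of $\mathcal L$ that spans every tangent space of $X$. For $f$ in this set and a word $g$, call the vector
$$v=\big(Dg(x_i)^{-1}f(gx_i)\big)_i\in E$$
a *probe* of $g$. For a covector $u$ at $x_i$ we have $|\langle u,v\rangle|\le C|gu|$. Some choice of $f$ gives $|\langle u,v\rangle|\ge c|gu|$.

**Lemma 13.** *For each $i$ there are $d$ probes of words of length $O(\log N)$ such that every unit vector of $T_{x_i}X\subset E$ is within $N^{-3}$ of a combination of them with coefficients at most $N^C$.*

*Proof.* Fix a unit covector $u$ at $x_i$, and sample $g=g_t$ from $\mathbb P_u$ with $t=C\log N$. For covectors $w$ at $x_i$ use $\mathbb E_u[Z_t(w)/Z_t(u)]=1$. For those at other points use (2). Apply Markov's inequality to an orthonormal coframe at each point. With positive probability, $|gw|\le C|gu|$ at $x_i$ and $|gw|\le N^{-4}|gu|$ at all other points.

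A rescaled probe $v$ then satisfies $\langle u,v_i\rangle=1$, $|v_i|\le C$, and $|v_j|\le CN^{-4}$ for $j\ne i$. Repeat this $d$ times, choosing each $u$ to annihilate the previous vectors $v_i$. The resulting vectors at $x_i$ have bounded norms and determinant at least one in absolute value. The rescaling factors are at most $N^C$. ∎

The next lemma is the main step. At the same cost, it produces logarithmically many directions in any large subspace.

**Lemma 14.** *Let $P$ be an orthogonal projection on $E$ of rank at least $N/\log N$. There are a word of length $O(\log N)$ and at least $c\log N$ probes of its prefixes whose matrix $V$ satisfies $|PVs|\ge N^{-C}|s|$ for all $s$.*

*Proof.* Diagonalize each of the $N$ diagonal blocks of $P$. This gives an orthonormal basis $\mathcal B$ of covectors. Summing traces shows that at least $N/(2d\log N)$ blocks have an eigenvalue at least $1/(2d\log N)$. Let $J\subset\mathcal B$ contain one such eigenvector from each of these blocks. For $u\in J$,
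$$P_{uu}\ge\frac1{2d\log N},\qquad\sum_wP_{uw}^2\le1,$$
and $P_{uw}=0$ for every other $w\in\mathcal B$ at the same point.

Sample from $\bar{\mathbb P}=|J|^{-1}\sum_{u\in J}\mathbb P_u$ up to time $t_*=C\log N$. For $w\in\mathcal B$ put
$$\pi_w(t)=\frac{Z_t(w)}{\sum_{u\in J}Z_t(u)}.$$
Each $\pi_w$ is a positive $\bar{\mathbb P}$-martingale. It starts at $1/|J|$ and changes by at most a constant factor $C_1$ per increment. For $u\in J$, the density of $\mathbb P_u$ relative to $\bar{\mathbb P}$ at time $t$ is $|J|\pi_u(t)$.

With probability $1-o(1)$,
$$\max_{u\in J}\pi_u(t_*)\ge\tfrac12,\qquad\max_t\sum_{w\in\mathcal B}\pi_w(t)\le\log^2N.\tag{4}$$
The first bound follows from (2) when the constant in $t_*$ is large. The second is the maximal inequality for a martingale that starts at $O(\log N)$.

*Interference.* There is $\kappa>0$ such that $\mathbb E_u\sqrt{\pi_w(t)}\le N^{-5\kappa}$ for all $t$, whenever $u\in J$ and $w$ lies at a different point. For $t\le(3/c_0)\log N$ this follows from (3). For later times it follows from (2), because $W\le CN^2$ and $\pi_w\le Z_t(w)/Z_t(u)$.

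Call $w\ne u$ a neighbor of $u$ if $|P_{uw}|\ge N^{-\kappa}$. There are at most $N^{2\kappa}$ neighbors, all at other points. Let $I_u(t)$ be the sum of their $\pi_w(t)$. Then
$$\mathbb P_u\big(\max_tI_u(t)>N^{-2\kappa}\big)\le(t_*+1)N^{\kappa}N^{2\kappa}N^{-5\kappa}\le N^{-\kappa}.$$

Put $p=N^{-b\kappa/4}$, and let $\tau_u$ be the first time that $\pi_u\ge p$. Changing measure at $\tau_u$ gives
$$\bar{\mathbb P}\Big(\tau_u\le t_*,\ \max_{t\le\tau_u}I_u(t)>N^{-2\kappa}\Big)\le\frac{N^{-\kappa}}{|J|p}.$$
Also $\bar{\mathbb P}(\tau_u\le t_*)\le1/(|J|p)$. If $I_u(\tau_u)\le N^{-2\kappa}$, the martingale $I_u$ later exceeds $N^{-\kappa}$ with conditional probability at most $N^{-\kappa}$.

Sum over $u\in J$. Outside an event of probability $2N^{-\kappa}/p=o(1)$, every $u$ with $\tau_u\le t_*$ has $\max_tI_u(t)\le N^{-\kappa}$. Together with (4), this gives, for those $u$ and all $t$,
$$\sum_{w\ne u}|P_{uw}|\,\pi_w(t)^{1/b}\le N^{-\kappa}+N^{-\kappa}(\log N)^{2/b}\le N^{-\kappa/2}.\tag{5}$$

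*Successive leaders.* Let $R$ be a large constant. Put $p_j=R^jp$ for $1\le j\le k$, where $k\ge c\log N$ is maximal with $p_k\le1/2$. Let $t_j$ be the first time that $\max_{u\in J}\pi_u\ge p_j$, and let $u_j$ be a maximizer. Then $p_j\le\pi_{u_j}(t_j)\le C_1p_j$.

Call $j$ bad if $t_j\le t_*$ and $\pi_{u_j}$ later exceeds $4C_1p_j$. By the maximal inequality this has probability at most $1/4$. So with probability at least $1/2$, at most half of the indices are bad.

Fix a realization on which this holds together with (4) and (5). All $t_j$ are then at most $t_*$. Discard the bad indices. For the remaining $j$ and $l$,
$$\pi_{u_j}(t_l)\le4C_1\min(p_j,p_l).\tag{6}$$

*The matrix.* By the definition of $Z_t$, there are numbers $M_l\in[N^{-C},N^C]$ such that $|g_{t_l}w|$ is within a constant factor of $M_l\,\pi_w(t_l)^{1/b}$ for every $w\in\mathcal B$. Choose a probe $v_l$ of $g_{t_l}$ with $|\langle u_l,v_l\rangle|\ge c|g_{t_l}u_l|$, and set
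$$B_{jl}=\frac{\langle u_j,Pv_l\rangle}{P_{u_ju_j}\,M_l\,(p_jp_l)^{1/(2b)}}.$$

Expand the numerator as $\sum_wP_{u_jw}\langle w,v_l\rangle$. The term $w=u_j$ contributes at least $c$ in absolute value when $j=l$. By (6), it contributes at most $CR^{-|j-l|/(2b)}$ otherwise. These two constants do not depend on $R$. By (5), all other terms together contribute at most
$$CN^{-\kappa/2}p^{-1/b}\log N=CN^{-\kappa/4}\log N.$$

For large $R$ and $N$, the off-diagonal row and column sums of $B$ are therefore at most half of its smallest diagonal entry in absolute value. Its least singular value is at least $c$. In particular the $u_j$ are distinct, and so orthonormal. All row and column scalings lie in $[N^{-C},N^C]$, which proves the lemma. ∎

**Lemma 15.** *Any tuple $(z_i)$ with $\operatorname{dist}(z_i,x_i)\le N^{-C}$ for all $i$ is reached from $(x_i)$ by a word of length $O(N)$ whose prefixes are $N^C$-bi-Lipschitz.*

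*Proof.* Choose $K$ so that the probes of Lemma 14 have norms at most $N^K$ and its singular value bound is $N^{-K}$. Put $\epsilon=N^{-2K-1}/2$.

We collect probes greedily. Let $\Gamma=\sum vv^\top$ over those collected so far, and let $P$ project onto the eigenvalues of $\Gamma$ that are at most $\epsilon$. While $P$ has rank at least $N/\log N$, add the block $V$ from Lemma 14. If $V$ has $k$ columns, then
$$\frac{\det(\epsilon I+\Gamma+VV^\top)}{\det(\epsilon I+\Gamma)}=\det\big(I+V^\top(\epsilon I+\Gamma)^{-1}V\big)\ge\det\frac{V^\top PV}{2\epsilon}\ge N^k.$$
As long as at most $N^2$ probes have been collected, $\det(I+\Gamma/\epsilon)\le N^{CN}$. So the process stops after $O(N)$ probes, in $O(N/\log N)$ blocks.

The final range $\Xi$ of $P$ has dimension $D<N/\log N$. Take a basis matrix of $\Xi$ and choose $D$ coordinates with the largest minor in absolute value. By Cramer's rule, every unit vector of $\Xi$ has one of these coordinates at least $N^{-2}$ in absolute value. Add the probes of Lemma 13 for the corresponding objects. Now every unit $\xi\in\Xi$ has $|\langle\xi,v\rangle|\ge N^{-C}$ for some new probe $v$.

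Consider any unit $\xi\in E$. If $|(I-P)\xi|\le N^{-C'}$ with $C'$ large, the same bound holds up to a constant factor. Otherwise $\xi^\top\Gamma\xi\ge\epsilon N^{-2C'}$. Thus the matrix of all probes has a right inverse of norm at most $N^C$.

For each probe $(g,f)$, take a one-parameter family $\Phi_f$ with velocity $f$. Let $\Theta(s)$ be the product of the factors $g^{-1}\Phi_f(s_{g,f})g$, ordered by time within each block. The conjugating words of a block are prefixes of one word, so they telescope. Each block, and each of the $dD$ further probes, costs $O(\log N)$ steps. Hence $\Theta(s)$ has length $O(N)$.

We have $\Theta(0)=\mathrm{id}$, and the derivative of $s\mapsto(\Theta(s)x_i)_i$ at $0$ is the probe matrix. For $|s|\le N^{-C}$, each factor is within $N^{-2}$ of the identity in $C^2$. So the second derivatives in $s$ are at most $N^C$. The quantitative inverse function theorem gives the claimed neighborhood.

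Finally, each prefix of $\Theta(s)$ is a partial product of these factors followed by a word of length $O(\log N)$. It is therefore $N^C$-bi-Lipschitz. ∎

#### A.3.2 Proof

We now prove Theorem 3. By adding dummy objects and replacing $\delta$ with $\min(\delta,c)$, we may assume that $N$ is large.

By Lemma 12(a), choose words $h,h'$ of length $O(\log(1/\delta))$ that carry the start and the goal to spread tuples $(x_i)$ and $(y_i)$. Let $r=N^{-C}$ be the radius in Lemma 15. By Lemma 12(b) and a union bound, there are a word $g$ of length $O(\log N)$ and points $z_i\in B(x_i,r)$ with $gz_i\in B(y_i,r)$ for every $i$.

Lemma 15 gives words $\Theta,\Theta'$ of length $O(N)$ with $\Theta x_i=z_i$ and $\Theta'y_i=gz_i$. The word
$$h'^{-1}\,\Theta'^{-1}\,g\,\Theta\,h$$
solves the task exactly and has the claimed length. Its prefixes are $(N/\delta)^C$-bi-Lipschitz. Since $N\le C\delta^{-d}$, the objects stay $\delta^C$ apart.

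For the lower bound, let $\delta\le cN^{-1/d}$. The $\delta$-separated goals then contain an open subset of $X^N$. The tuples reachable from one start in $T$ steps form finitely many smooth images of $A^T$. So reaching all goals requires $mT\ge dN$.

There is also a separated start with two objects at distance $\delta$, and a separated goal with those objects at distance $\operatorname{diam}X$. This pair requires $e^{CT}\delta\ge\operatorname{diam}X$. The larger of the two bounds is at least $c(N+\log(1/\delta))$. ∎

### A.4 Selective Skills

*Proof of Proposition 5.* Until some call displaces a bystander by more than $\eta$, each object is within $(N-1)\eta$ of its start or, once moved, of its goal. So every bystander satisfies the distance condition of Definition 4. A union bound over the $N(N-1)$ pairs of a call and a bystander finishes the proof. ∎

**Lemma 16.** *Under Assumption 2, for $0<\eta\le1/2$ there is a random word $\tau$ of length $O(\log(1/\eta))$ that satisfies Definition 4 for the fixed pair $(q,q')$.*

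*Proof.* Fix a unit covector $u$ at a point $x$, and sample $k$ increments from $\mathbb P_u$. Put $\rho_n=\log|g_nu|$. Let $\alpha_z(n,j)$ be the norm of the inverse derivative of $\gamma_j\cdots\gamma_{n+1}$ at $g_nz$. The likelihood ratio identities and (2) give
$$\mathbb E_ue^{-b\rho_n}\le Ce^{-n\Lambda},\qquad\mathbb E_u\big(\alpha_z(n,j)e^{\rho_n-\rho_j}\big)^b\le C,$$
$$\mathbb E_u\big(\alpha_z(0,k)e^{-\rho_k}\big)^{b/2}\le Ce^{-ck}/\operatorname{dist}(x,z).$$
The last bound is integrable in $z$.

By Markov's inequality and Fubini's theorem, there are $\lambda,\kappa>0$ with the following property. For each fixed $\beta>0$ and all large $k$, some realization and some set $Y$ of volume at most $e^{-c_\beta k}$ satisfy:

1. $\rho_n\ge\lambda n-\beta k$ for all $n\le k$.
2. $\alpha_z(n,j)\le e^{\beta k+\rho_j-\rho_n}$ for all $n\le j\le k$, if $z=x$ or $z\notin Y$.
3. $\alpha_z(0,k)\le e^{\rho_k-\kappa k}$ if $z\notin Y$.

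*A push that is amplified only at $x$.* Choose $f$ from our finite set with $|\langle g_ku,f\rangle|\ge c|g_ku|$. Put $s=e^{-\rho_k-5\beta k}$ and $\tau_0=g_k^{-1}\Phi_f(s)g_k$.

Let $z=x$ or $z\notin Y$. Let $\xi_n$ be the displacement from $g_nz$ to $g_n\tau_0z$ in normal coordinates. Then
$$\xi_k=sf(g_kz)+O(s^2),\qquad\xi_{n-1}=D\gamma_n^{-1}\xi_n+O(|\xi_n|^2).$$
Let $\ell_n$ solve the linearized recursion with $\ell_k=\xi_k$, and put $\omega=\max_ne^{\rho_n/2}|\ell_n|$.

If $\omega\le e^{-2\beta k}$, downward induction gives $|\xi_n|\le2\omega e^{-\rho_n/2}$. Indeed, property 2 and the induction hypothesis give
$$|\xi_n-\ell_n|\le C\sum_{j>n}e^{\beta k+\rho_j-\rho_n}|\xi_j|^2\le Cke^{\beta k}\omega^2e^{-\rho_n}.\tag{7}$$
By property 1, the right side is at most $\omega e^{-\rho_n/2}$, and all displacements remain small.

For $z=x$, properties 1 and 2 give $\omega\le Ce^{-7\beta k/2}$. Also $|\ell_0|\ge|\langle g_ku,\xi_k\rangle|\ge ce^{-5\beta k}$. The error in (7) at $n=0$ is at most $Cke^{-6\beta k}$. Hence $\operatorname{dist}(\tau_0x,x)\ge ce^{-5\beta k}$.

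For $z\notin Y$, properties 1 and 2 give $e^{\rho_n/2}|\ell_n|\le Ce^{-\lambda n/2}$. Property 3 gives $e^{\rho_n/2}|\ell_n|\le Ce^{Cn-\kappa k}$. Taking the better bound for each $n$ yields $\omega\le Ce^{-\kappa'k}$, where $\kappa'>0$ does not depend on $\beta$. For small $\beta$ we conclude that $\operatorname{dist}(\tau_0z,z)\le Ce^{-\kappa'k}$.

By Lemma 12(a) and (R1), a word $h$ of length at most $C\beta k$ carries $(x,\tau_0x)$ to $(q,q')$. Fix $\beta$ small. Then $\tau_1=h\tau_0h^{-1}$ maps $q$ to $q'$ and moves every point outside $hY$ by at most $e^{-\kappa'k/2}$. The set $hY$ has the same volume as $Y$.

*Randomizing the exceptional set.* By Lemma 8(b), there are finitely many fields of $\mathcal L$ that vanish at $q$ and $q'$ and whose values at any $z$ have $d$-th singular value at least $c\operatorname{dist}(z,\{q,q'\})$. Near $q$ and $q'$ this uses the transitivity of $S_q$ and $S_{q'}$ on nonzero vectors. Elsewhere it uses compactness.

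Take a family with these partial velocities. By the implicit function theorem, a correction of second order in the parameter makes it fix $q$ and $q'$. Let $\zeta$ be its value at a uniform parameter in a cube of side $c\eta$ about $0$.

Suppose $\operatorname{dist}(z,\{q,q'\})\ge\eta$. For some $d$ of the parameters, the map from those parameters to $\zeta z$ is injective with Jacobian at least $c\eta^d$, whatever the other parameters are. So $\zeta z$ has density at most $C\eta^{-2d}$. The word $\tau=\zeta^{-1}\tau_1\zeta$ works with $k=C\log(1/\eta)$. ∎

*Proof of Theorem 7, given the conclusion of Lemma 16.* By (R1), conjugation by words of bounded length extends that conclusion to all pairs at distance at least a small constant $c$, changing $\eta$ by a constant factor.

For arbitrary $x,y$, draw $x'$ uniformly among the points at distance at least $c$ from both. Move $x$ to $x'$ and then $x'$ to $y$, each with parameter $\eta'$. A given bystander is within $2\eta'$ of $x'$ with probability $O(\eta'^d)$. Taking $\eta'$ to be a small multiple of $\eta$ gives the skill in part 1.

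Conversely, take $y$ far from $x$ and a bystander at distance $\eta$ from $x$. A successful word increases their distance to at least $c$. So its length is at least $c\log(1/\eta)$ for small $\eta$.

For part 2, replace each goal by an independent uniform point within $\varepsilon/2$ of it. If $2N\eta\le\varepsilon$, the separation condition of Proposition 5 fails with probability at most $CN^2(N\eta/\varepsilon)^d$. Since $N\le C\varepsilon^{-d}$, the choice $\eta=\varepsilon^{C'}$ with $C'$ large works for every possible $N$. ∎

### A.5 Relaxing the Assumption of Incompressibility

**Lemma 17.** *The conclusion of Lemma 16 holds under Assumption 6.*

*Proof.* Fix $p\notin\{q,q'\}$. Suppose first that $|\det Dg(p)|=1$ for all words $g$ that fix $p$. Transporting a density from $p$ then gives a smooth invariant volume, and Lemma 16 applies.

Otherwise some word fixes $p$ with a contraction as its derivative. This is immediate if $S_p$ contains a contraction. If it does not, take $B=Dg(p)$ with $|\det B|\ne1$. It normalizes the semisimple group $S_p$, so a power of $B$ acts on $S_p$ by an inner automorphism. That power is an element of $S_p$ times a scalar in $\mathbb K$ of modulus different from one. By Lemma 8(c), this scalar and its inverse are derivatives of words, and one of them is a contraction.

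Using Lemma 8(c), we can now build a random word $R$ of bounded length that fixes $p,q,q'$ and satisfies
$$\|DR(p)\|\le\tfrac14,\qquad\mathbb E|Rv|^{-1/2}\le\tfrac14\quad\text{for unit vectors }v\text{ at }q\text{ and }q'.$$
Start from a high power of the contracting word. Correct it so that it fixes $q$ and $q'$, and then adjust its derivatives at these two points separately. If $S_q$ contains a contraction, multiply by a high power of its inverse. Otherwise multiply by $BO$, where $B\in S_q$ has large norm and $O$ is Haar distributed in a maximal compact subgroup. That subgroup is transitive on a sphere, so $\mathbb E|BOv|^{-1/2}\le C\|B\|^{-1/2}$ for unit $v$. Do the same at $q'$.

Put $W(z)=\operatorname{dist}(z,\{q,q'\})^{-1/2}$, and let $R^{(n)}$ be a product of $n$ independent copies of $R$. Linearization and iteration give
$$\mathbb EW(R^{(n)}z)\le2^{-n}W(z)+K,$$
with $K$ independent of $n$. On some open ball $U$ about $p$, every realization of $R$ halves the distance to $p$.

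By Lemma 8(c) and compactness, there are finitely many words $e_1,\dots,e_M$ fixing $p,q,q'$ such that each point of $\{W\le4K\}$ is sent into $U$ by one of them. Choose a ball $U'\subset U$ about $p$ with $e_iU'\subset U$ for all $i$.

A *round* is a uniformly random $e_i$ followed by $R^{(n)}$. For large $n$, a round has three properties:

- It halves the distance to $p$ on $U'$.
- It sends each point of $\{W\le4K\}$ into $U'$ with probability at least $1/M$.
- The expected value of $W$ after it is at most $W/2+K$.

Apply Lemma 9 to the chain killed on entering $U'$. A product $g$ of $2k$ rounds sends $z$ within $2^{-k}$ of $p$, except with probability $Ce^{-ck}W(z)$. It fixes $q$ and $q'$, and $g^{-1}$ is $e^{C_2k}$-Lipschitz for a constant $C_2$.

Choose $r$ with $2^{-r}e^{C_2}\le1$. By Lemma 8(c), there is a fixed word $\sigma$ with identity $r$-jet at $p$ and $\sigma q=q'$. Then $\tau=g^{-1}\sigma g$ maps $q$ to $q'$. Outside the exceptional event,
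$$\operatorname{dist}(\tau z,z)\le Ce^{C_2k}\,2^{-(r+1)k}\le C2^{-k}.$$
Taking $k=C\log(1/\eta)$ proves the lemma and completes the proof of Theorem 7. ∎
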